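# Elementary Proofs of the Recovery Guarantees for Frequency Agile Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency agile radar (FAR) estimates range and Doppler from pulses with random carriers. Huang, Liu, Xu, Eldar and Wang based its compressed sensing (CS) guarantees on two theorems, one on the spark of the sensing matrix and one on its coherence. This paper gives short, self-contained proofs of both. The first uses a Vandermonde determinant and the fact that a nonzero polynomial in one variable has finitely many roots. The second uses one convexity inequality in place of a central limit analysis. It keeps the original constants and holds for a finite number of pulses. The only case left out, two pulses and two frequencies, is a counterexample to the original statement.

## I. Introduction

A frequency agile radar draws a new carrier for each of its $N$ narrowband pulses. Coherent processing of the echoes divides a coarse range bin into $M$ high range resolution (HRR) bins and also resolves Doppler [1], [2]. There are then $MN$ unknowns and only $N$ measurements, so reconstruction relies on the sparsity of the scene.

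*Huang et al.* [1] give two main theorems on the resulting sensing matrix. For continuous frequency codes, its spark is almost surely $N+1$ [1, Thm. 4]. For discrete codes, its coherence is small enough to recover on the order of $\sqrt{N/\log MN}$ scatterers [1, Thm. 10]. The first proof passes through three lemmas and the Haar measure of algebraic subsets of a torus. The second verifies Lyapunov's condition, computes a covariance matrix, and takes tail bounds from the Gaussian limit. Later work treats sparse frequency sets [3], extended targets [4] and multiple carriers [5].

This paper proves both theorems from first principles.

- For the spark, we start at a Vandermonde matrix and insert the random codes one pulse at a time.
- For the coherence, we bound the mean hyperbolic cosine of each inner product, a device used by Pinelis [6]. This costs a factor of two, which we recover by counting conjugate inner products only once.

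A separate short argument extends the spark theorem to every relative bandwidth.

Section II sets up the model, and Section III recalls the CS facts that turn matrix properties into recovery guarantees. Section IV presents the results and compares the proofs with earlier ones. Conclusions are drawn in Section V.

We write $j:=\sqrt{-1}$, and $\mathbb Z_N$ for the integers modulo $N$. Matrices and vectors are boldface and are indexed from zero. The $l$-th column of $\mathbf A$ is $\mathbf A_l$. Conjugation and conjugate transposition are $^*$ and $^H$. Probability and expectation are $\mathbb P$ and $\mathrm E$, and logarithms are natural.

## II. Signal Model

### A. Radar Returns Model

We use the model of [1]. Pulse $n=0,\dots,N-1$ is sent at time $nT_r$ on the carrier $f_n=f_c+d_nB$, where $B$ is the synthetic bandwidth. The codes $d_n$ are independent. In [1] they are uniform on one of the sets

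$$
\mathcal D_c:=[0,1),\qquad \mathcal D_d:=\{0,1/M,\dots,(M-1)/M\},
$$

where $M\ge2$. Let $c$ be the speed of light. A scatterer with range $r$ and radial velocity $v$ contributes to the $n$-th sample a fixed multiple of

$$
e^{-j4\pi f_n(r+vnT_r)/c}=e^{-j4\pi f_cr/c}\,e^{jpMd_n+jqn(1+\rho d_n)} .
$$

Here $p:=-4\pi Br/(Mc)$, $q:=-4\pi f_cvT_r/c$, and $\rho:=B/f_c$ is the relative bandwidth.

### B. Signal Model in Matrix Form

Place the scatterers on the grid $(p,q)=(2\pi m/M,\,2\pi l/N)$, with $0\le m<M$ and $0\le l<N$. The samples are then $\mathbf y=\mathbf\Phi\mathbf x$, where $\mathbf x\in\mathbb C^{MN}$ lists the scattering coefficients and

$$
[\mathbf\Phi]_{n,l+mN}=e^{j2\pi md_n+j2\pi ln(1+\rho d_n)/N}. \tag{1}
$$

Both theorems of [1] concern the approximation $\rho=0$. With $z_n:=e^{j2\pi d_n}$ and $\omega:=e^{j2\pi/N}$, it reads

$$
[\mathbf\Phi]_{n,l+mN}=z_n^m\,\omega^{ln}. \tag{2}
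$$

We refer to column $l+mN$ as column $(m,l)$.

## III. Review of Compressed Sensing

The *spark* of a matrix $\mathbf A$ is the size of its smallest linearly dependent set of columns. Its *coherence* is

$$
\mu(\mathbf A):=\max_{k\ne l}\frac{|\mathbf A_k^H\mathbf A_l|}{\|\mathbf A_k\|_2\|\mathbf A_l\|_2}.
$$

Let $\mathbf x$ have at most $K$ nonzero entries, and let $\mathbf y=\mathbf A\mathbf x$.

**Theorem 1** ([8]). *If $2K<\operatorname{Spark}(\mathbf A)$, then $\mathbf x$ is the unique sparsest solution of $\mathbf A\mathbf u=\mathbf y$.*

**Theorem 2** ([8], [9]). *If the columns of $\mathbf A$ have equal norms and $\mu(\mathbf A)<1/(2K-1)$, then $\mathbf x$ is the unique solution of $\mathbf A\mathbf u=\mathbf y$ with least $\ell_1$ norm.*

These two facts serve only to translate the results below into recovery guarantees. The proofs of the matrix properties do not use them.

## IV. Sensing Matrix Properties of FAR

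### A. Spark Property

A code is *atomless* if it takes each single value with probability zero. Uniform codes on $\mathcal D_c$ are atomless, so the following theorem contains [1, Thm. 4].

**Theorem 3.** *Let the codes $d_n\in[0,1)$ be independent and atomless. Then the matrix (2) has $\operatorname{Spark}(\mathbf\Phi)=N+1$ with probability one.*

The proof is given in Appendix A. Combining the theorem with Theorem 1 gives the $\ell_0$ guarantee.

**Corollary 4.** *For such codes, with probability one, $\ell_0$ minimization recovers every scene with at most $N/2$ scatterers.*

The idea of specializing to a Vandermonde matrix comes from [1, Lemma 13]. Treating one variable at a time is familiar from polynomial identity testing [10], [11]. Starting the substitutions at the Vandermonde point removes the need for the measure-theoretic Lemmas 11 and 12 of [1].

*Mishra et al.* [3, Thm. 1] propose another route, an induction to show that every square submatrix is invertible. That assertion fails for (2). When $N=4$, rows $0,2$ and columns $(0,0),(0,2)$ form the all-ones matrix, whatever the codes.

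A remark in [1, App. A] extends the spark theorem to sufficiently small $\rho$. No smallness is needed, as the next result shows. It is not used elsewhere in this paper, and is proved in Appendix C.

**Proposition 5.** *Theorem 3 also holds for the matrix (1), for every $\rho>0$.*

### B. Mutual Incoherence Property

In this subsection $\mathbf\Phi$ is given by (2), and the codes are uniform on $\mathcal D_d$. Put $L:=MN-N$, and note that $L\ge N$. Since $z_n^M=\omega^N=1$, we may define

$$
\chi_{m,l}:=\frac1N\sum_{n=0}^{N-1}z_n^m\omega^{ln},\qquad (m,l)\in\mathbb Z_M\times\mathbb Z_N .
$$

We first count the sums that determine the coherence.

**Lemma 6.** *There is a fixed set $\Xi$ of at most $L/2+1$ pairs $(m,l)$, all with $m\ne0$, such that $\mu(\mathbf\Phi)=\max_{(m,l)\in\Xi}|\chi_{m,l}|$.*

*Proof.* The normalized inner product of columns $(m,l)$ and $(m',l')$ is $\chi_{m'-m,\,l'-l}$. Since $\chi_{0,l}=0$ for $l\neq0$, only the $L$ pairs with $m\ne0$ matter. Since $\chi_{-m,-l}=\chi_{m,l}^*$, we need just one member of each set $\{(m,l),(-m,-l)\}$. Such a set is a singleton only if $m=M/2$ and $l\in\{0,N/2\}$. Hence there are at most $(L+2)/2$ sets. ∎

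For $m\ne0$, the terms $z_n^m\omega^{ln}$ are independent and have modulus one. Their mean is zero, because $\sum_{k=0}^{M-1}e^{j2\pi mk/M}=0$. The next lemma needs only these properties. For $0\le\epsilon\le1$, let

$$
I(\epsilon):=\int_0^\epsilon\operatorname{artanh}u\,du=\sum_{k\ge1}\frac{\epsilon^{2k}}{2k(2k-1)} .
$$

The series shows that

$$
I(\epsilon)\ge\frac{\epsilon^2}{2}+\frac{\epsilon^4}{12},\qquad I(1)=\log2. \tag{3}
$$

**Lemma 7.** *Let $S$ be a sum of $N$ independent complex random variables, each of mean zero and modulus one. For $0<\epsilon\le1$,*

$$
\mathbb P(|S|\ge N\epsilon)\le2e^{-NI(\epsilon)} .
$$

The proof is given in Appendix B. We now obtain [1, Thm. 10].

**Theorem 8.** *Let $MN-N\ge3$ and $0<\delta<1$. If the positive integer $K$ satisfies*

$$
K\le\frac1{2\sqrt2}\sqrt{\frac{N}{\log(MN-N)-\log\delta}}+\frac12, \tag{4}
$$

*then $\mu(\mathbf\Phi)<1/(2K-1)$ with probability greater than $1-\delta$.*

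*Proof.* Put $\epsilon:=1/(2K-1)$. Condition (4) says that $Le^{-N\epsilon^2/2}\le\delta$. In particular, $N\epsilon^2>2\log L$. Let $G:=N\big(I(\epsilon)-\epsilon^2/2\big)$. Lemmas 6 and 7, the union bound and $L\ge N$ give

$$
\mathbb P(\mu\ge\epsilon)\le(L+2)e^{-NI(\epsilon)}\le\delta\Big(1+\frac2N\Big)e^{-G}. \tag{5}
$$

It remains to check that $G>\log(1+2/N)$.

If $N\ge12$, then (3) and $(\log12)^2>6$ give

$$
G\ge\frac{(N\epsilon^2)^2}{12N}>\frac{(\log N)^2}{3N}>\frac2N>\log\Big(1+\frac2N\Big).
$$

If $N\le11$, then $N\epsilon^2>2\log3>2$ forces $N\ge3$ and $K=1$. By (3),

$$
G\ge3\Big(\log2-\frac12\Big)>0.57>\log\frac53\ge\log\Big(1+\frac2N\Big).\qquad∎
$$

By Theorem 2, with probability greater than $1-\delta$, $\ell_1$ minimization therefore recovers every scene with at most $K$ scatterers.

The proof in [1] assumes $MN-N\ge2$. Our hypothesis $MN-N\ge3$ loses no true case, because $MN-N=2$ occurs in only two ways.

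- For $(N,M)=(1,3)$, no positive integer satisfies (4).
- For $(N,M)=(2,2)$, condition (4) holds exactly when $K=1$ and $\delta\ge2/e$, and the conclusion is then false. Indeed, $z_0,z_1\in\{\pm1\}$, so one of $\chi_{1,0}=(z_0+z_1)/2$ and $\chi_{1,1}=(z_0-z_1)/2$ has modulus one. Thus $\mu=1$ for every code.

The case $N\ge12$ of the proof applies to any real $\epsilon\in(0,1]$. Taking $\delta=Le^{-N\epsilon^2/2}$ whenever this is less than one, we get

$$
\mathbb P(\mu\ge\epsilon)\le(MN-N)e^{-N\epsilon^2/2}\qquad(N\ge12,\ \epsilon>0).
$$

In [1, Lemma 9] this bound is derived from a Gaussian limit as $N\to\infty$. A central limit theorem by itself controls the tail only for bounded $N\epsilon^2$, whereas (4) requires $N\epsilon^2>2\log L$. The present proof closes that gap.

The dependence of the inner products on index differences is from [1, Lemma 6], and conjugate symmetry is used for block coherence in [4]. Concentration inequalities have also been applied to related radar models. The work [3] uses bounded differences after separating real and imaginary parts, and [5] uses Bernstein's inequality. For (2), applying Hoeffding's inequality [7] to the two parts gives $4e^{-N\epsilon^2/4}$ per sum, which has only half the exponent that (4) requires.

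We claim no novelty for Lemma 7. It combines the hyperbolic cosine method [6, Sec. 3] with Hoeffding's chord argument [7]. The standard Hilbert space bound $2e^{-N\epsilon^2/2}$ of [6, Thm. 3.5], summed over all $L$ pairs, would give failure probability $2\delta$. The pairing in Lemma 6 and the higher terms of $I$ bring this below $\delta$.

## V. Conclusion

The spark and coherence theorems for FAR both follow by examining one pulse at a time. A new atomless code almost surely avoids the finitely many values that would make a determinant vanish. A new discrete code multiplies the mean hyperbolic cosine of an inner product by at most a fixed factor. These two observations give the guarantees of [1] with their original constants and with no asymptotic step.

## Appendix A: Proof of Theorem 3

Fix $N$ distinct columns $(m_\eta,l_\eta)$, $\eta=0,\dots,N-1$, and put

$$
P(w_0,\dots,w_{N-1}):=\det\big[w_n^{m_\eta}\omega^{l_\eta n}\big]_{n,\eta},
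$$

$$
\Delta_k:=P(z_0,\dots,z_{k-1},2^k,\dots,2^{N-1}),\qquad 0\le k\le N .
$$

Then $\Delta_0$ is the Vandermonde determinant with nodes $2^{m_\eta}\omega^{l_\eta}$. The modulus of a node determines $m_\eta$ and its argument determines $l_\eta$. So the nodes are distinct, and $\Delta_0\ne0$.

For $k<N$, condition on values of $z_0,\dots,z_{k-1}$ for which $\Delta_k\ne0$. The polynomial

$$
t\mapsto P(z_0,\dots,z_{k-1},t,2^{k+1},\dots,2^{N-1})
$$

is nonzero at $t=2^k$, so it has finitely many roots. The variable $z_k$ is atomless and independent of its predecessors, so it almost surely avoids these roots. That is, $\Delta_{k+1}\ne0$.

By induction, $\Delta_N\ne0$ almost surely, and $\Delta_N$ is the determinant of the chosen columns of $\mathbf\Phi$. There are finitely many choices of columns, so almost surely every $N$ columns are independent. Any $N+1$ columns are dependent, since they lie in $\mathbb C^N$. ∎

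## Appendix B: Proof of Lemma 7

Fix $\lambda>0$. The function $u\mapsto\cosh(\lambda\sqrt u)$ is convex on $[0,\infty)$, because its power series in $u$ has nonnegative coefficients.

Let $X$ be one of the summands, and let $s\in\mathbb C$ be fixed. The variable $|s+X|^2$ lies in the interval $[(|s|-1)^2,(|s|+1)^2]$. Its mean is $|s|^2+1$, the midpoint of that interval. Bounding the convex function by its chord therefore gives

$$
\mathrm E\cosh(\lambda|s+X|)\le\frac{\cosh(\lambda|s|-\lambda)+\cosh(\lambda|s|+\lambda)}2=\cosh(\lambda|s|)\cosh\lambda .
$$

Apply this to each summand in turn, conditioning on the sum $s$ of the earlier ones. The result is $\mathrm E\cosh(\lambda|S|)\le(\cosh\lambda)^N$. Markov's inequality and $\cosh u\ge e^u/2$ then yield

$$
\mathbb P(|S|\ge N\epsilon)\le2e^{-N(\lambda\epsilon-\log\cosh\lambda)} .
$$

For $\epsilon<1$, take $\lambda=\operatorname{artanh}\epsilon$. Then $\lambda\epsilon-\log\cosh\lambda=I(\epsilon)$, since both sides vanish at $\epsilon=0$ and have derivative $\operatorname{artanh}\epsilon$. For $\epsilon=1$, let $\lambda\to\infty$, so that $\lambda-\log\cosh\lambda\to\log2=I(1)$. ∎

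## Appendix C: Proof of Proposition 5

The choice of row below adapts the supporting-line argument for recovering a finite planar set from its projections [12].

Write the entries of (1) as $\omega^{ln}e^{j2\pi d_na_{m,l}(n)}$, where $a_{m,l}(t):=m+\rho lt/N$. Since $\rho>0$, distinct columns have distinct affine functions $a_{m,l}$. We show by induction on $k$ that each $k\times k$ minor is almost surely nonzero. For $k=1$ the minor has modulus one.

Fix $k\ge2$ rows and $k$ columns. The maximum of the $k$ affine functions is convex with at most $k$ linear pieces, so it has at most $k-1$ corners. If two of the functions attain the maximum at the same point, their slopes differ, and that point is a corner. Hence at one of the $k$ row indices, say $n$, exactly one column attains the maximum.

Expand the minor along row $n$, and condition on all codes other than $d_n$. As a function of $d_n$, the minor is a finite sum of exponentials. The coefficient of its highest frequency is a number of modulus one times a $(k-1)\times(k-1)$ minor, and so is almost surely nonzero. Exponentials with distinct frequencies are linearly independent, so the sum is a nonzero entire function. It has finitely many zeros in $[0,1]$, and $d_n$ almost surely avoids them.

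This completes the induction. The case $k=N$, applied to the finitely many choices of columns, gives spark $N+1$. ∎
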